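\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[authoryear,square]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{inftheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\SPC}{\textnormal{\textsc{SwapPickComplete}}}

\title{A Short Proof of $\frac{k+1}{k+2}$-Approximate Envy-Freeness\\
up to any $k\geq 2$ Goods for Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filos-Ratsikas, Kalantzis and Wang proved that, for every fixed $k\geq 2$, agents with additive valuations over indivisible goods always admit a $\frac{k+1}{k+2}$-EFkX allocation, and that one can be found in polynomial time. We give a short, self-contained proof of this theorem. The agents trade their bundles for envied sets of at most two unallocated goods, smallest sets first. Each agent then picks $k-1$ more goods, and envy cycle elimination allocates the rest. The algorithm is strongly polynomial even when $k$ is part of the input. With one extra standard step, its output is also exactly EF1.
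\end{abstract}

\section{Introduction}

Discrete fair division asks how to share indivisible goods among agents who value them differently. Some envy is unavoidable in this setting, so fairness notions limit how much of it may remain. \emph{Envy-freeness up to one good (EF1)} \citep{LMMS04,Bud11} asks that envy towards a bundle vanish when a suitable good is deleted from it. \emph{Envy-freeness up to any good (EFX)} \citep{CKMPSW19} asks that it vanish whichever good is deleted. For additive valuations, EF1 is easy to achieve, whereas it is not known whether EFX can always be achieved. Two weakenings of EFX have therefore received much attention:
\begin{itemize}
\item[-] \emph{$\alpha$-EFX}, where an agent's own bundle need only be worth an $\alpha$ fraction of what is left of the other bundle;
\item[-] \emph{EFkX}, where $k$ arbitrary goods are deleted instead of one.
\end{itemize}
For the first, \citet{AMN20} obtained $\alpha\approx 0.618$, and \citet{AAAHST26} recently reached $1/\sqrt2$. The second is due to \citet{ARS22}, who showed that EF2X allocations exist for restricted additive valuations. \citet{AGS25} showed that they exist for four agents.

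\citet{FKW26} merged the two weakenings. Their main theorem provides $\frac{k+1}{k+2}$-EFkX allocations in polynomial time, for every fixed $k\geq2$ and any number of additive agents. Afterwards, \citet{AKMV26} used a penalized form of Nash welfare to obtain the larger factor $(\sqrt{4k^2+1}-1)/(2k)$, together with EF1, in pseudo-polynomial time. A variant of their algorithm loses a factor $1-\delta$ in both guarantees and takes time polynomial in the input size and $1/\delta$. For small $\delta$, this yields a second proof of the theorem, which also allows $k$ to be part of the input.

\subsection{Our Contribution}

We give a simpler proof of the main theorem of \citet{FKW26}, in the following form (Theorem~\ref{thm:main}).

\begin{inftheorem}
For additive valuations, any number of agents and any integer $k\geq2$, there is a $\frac{k+1}{k+2}$-EFkX allocation. One can be found in strongly polynomial time, with $k$ part of the input.
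\end{inftheorem}

\noindent The proof relies on no outside result. It also combines easily with a known method for obtaining EF1 (Theorem~\ref{thm:ef1}).

\begin{inftheorem}
Under the same assumptions, and still in strongly polynomial time, the allocation can be required to be exactly EF1 as well.
\end{inftheorem}

\noindent We do not recover the larger factor of \citet{AKMV26}, so neither statement is new as an existence result. The second is, to our knowledge, new as an algorithmic result. The best factor previously achieved in polynomial time alongside exact EF1 was $(k+\sqrt{k^2+4}-2)/(2k)$ \citep[Theorem 5.4]{AKMV26}, which is below $\frac{k+1}{k+2}$ for every $k\geq 2$.\footnote{Since $\sqrt{k^2+4}<k+2/k$, that factor is less than $1-\frac{k-1}{k^2}$, and $\frac{k-1}{k^2}\geq\frac1{k+2}$ for $k\geq2$.} For $k=2$, the factor rises from $1/\sqrt2$ to $3/4$.

\subsection{An overview of our techniques}

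Like both earlier proofs, ours ends with envy cycle elimination. This gives the factor $\frac{k+1}{k+2}$ when it starts from a fair enough partial allocation in which every agent values her bundle at least $k+1$ times as much as any unallocated good. The whole difficulty is to reach such a partial allocation.

\citet{FKW26} do so with a local search over bundles of size $1$ or $k+1$. It has seven update rules, some of which move bundles along paths and cycles of an envy graph for rescaled valuations. Its analysis establishes six properties and a bound of $O(nm^{k+1})$ iterations, for $n$ agents and $m$ goods. A further procedure then deals with the valuable goods that remain. \citet{AKMV26} first reduce to instances in which all agents can be matched to goods of positive value. They then run a local search with three kinds of moves on a product objective, tune its penalty parameter, and add an improvement threshold to make the search polynomial.

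We instead write $k+1=2+(k-1)$ and obtain the two summands separately. First, as long as some set of at most two unallocated goods is envied, a smallest such set goes to an agent who envies it, in place of her bundle. This single rule does not involve $k$. Next, every agent picks $k-1$ goods. Suppose that a good $g$ is still unallocated. Each of an agent's $k-1$ picks is worth at least as much to her as $g$. She also declined to trade her earlier bundle for $g$ and her first pick together, so that bundle is worth at least twice as much as $g$. This gives the factor $k+1$. Moreover, the only bundles with more than $k$ goods consist of $k+1$ goods that nobody envies individually, so the partial allocation is exactly EFkX.

\subsection{Further Related Work}

Each ingredient of the algorithm has a precedent. The swap is the minimal envied subset rule of \citet[Rule $U_1$]{CKMS21}, restricted to sets of size at most two. Partial allocations made of singletons and pairs are central to the work of \citet{AFS24}, whose algorithm includes similar swaps, and to that of \citet{AAAHST26}. \citet{FKW26} already give $k-1$ extra goods to agents who hold singletons, so that the remaining goods become small for them. They also use $k$ rounds of Round-Robin to obtain the factor $\frac{k}{k+1}$. Our observation is that, after the restricted swap rule, $k-1$ picks by \emph{every} agent are both harmless and sufficient, so that no other update rule is needed. For general background, see the survey of \citet{survey23}.

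\section{Preliminaries}

Let $N$ be a set of $n\geq1$ agents and $M$ a set of $m$ goods. Agent $i$ has a value $v_i(g)\geq0$ for each good $g$, and her valuation is \emph{additive}: $v_i(S)=\sum_{g\in S}v_i(g)$ for $S\subseteq M$. Values may be arbitrary nonnegative reals, except in statements about running time, where they are rational. A \emph{partial allocation} $\X=(X_i)_{i\in N}$ consists of pairwise disjoint, possibly empty, \emph{bundles} $X_i\subseteq M$. Its \emph{pool} is $\PP(\X)=M\setminus\bigcup_iX_i$. If the pool is empty, $\X$ is a \emph{(full) allocation}. We call $v_i(X_i)$ the \emph{utility} of agent $i$, and say that she \emph{envies} a set $S\subseteq M$ if $v_i(S)>v_i(X_i)$.

\begin{definition}[$\alpha$-EFkX and EF1]
Let $\alpha\in(0,1]$. A partial allocation $\X$ is \emph{$\alpha$-EFkX} if
\[
v_i(X_i)\geq\alpha\cdot v_i(X_j\setminus Y)\qquad\text{for all $i,j\in N$ and all $Y\subseteq X_j$ with $|Y|=k$.}
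\]
For $\alpha=1$ we write EFkX. It is \emph{EF1} if, whenever an agent envies a bundle $X_j$, there is a good $g\in X_j$ such that she does not envy $X_j\setminus\{g\}$.
\end{definition}

\noindent The displayed condition holds automatically if $i=j$ or $|X_j|\leq k$.

\begin{definition}[$\beta$-critical good]
A good $g\in\PP(\X)$ is \emph{$\beta$-critical} if $v_i(g)>\beta\cdot v_i(X_i)$ for some agent $i$.
\end{definition}

\noindent The \emph{envy graph} $G(\X)$ has vertex set $N$, and an edge $(i,j)$ whenever $i$ envies $X_j$. A \emph{source} is a vertex without incoming edges.

\subsection{Useful Subroutines}

\paragraph{Round-Robin.} Fix an order of the agents. In one \emph{round}, each agent in turn moves a good that she values most among those in the pool to her bundle. The procedure halts as soon as the pool is empty, so it makes at most $m$ picks, however many rounds are requested.

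\paragraph{Cycle resolution.} While $G(\X)$ has a cycle, give every agent on that cycle the bundle of her successor. Such a rotation keeps the pool and the collection of bundles, and lowers no utility. Hence nobody starts to envy a bundle, while each agent on the cycle stops envying the one she receives. The number of edges thus drops, and after at most $n^2$ rotations the graph is acyclic. In particular, it then has a source.

\paragraph{Envy cycle elimination \citep{LMMS04}.} While the pool is nonempty, apply cycle resolution and then move an arbitrary good from the pool to the bundle of a source. This takes at most $mn^2$ rotations in total.

\subsection{From Partial to Full Allocations}

The following lemma is standard. Its argument was used for EFX by \citet{AMN20} and \citet{FHLSY21}, isolated by \citet{MS23}, and extended to EFkX by \citet{FKW26}. We prove the version that we need.

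\begin{lemma}\label{lem:complete}
Let $\beta\geq0$, and let $\X$ be an EFkX partial allocation with no $\beta$-critical good. Envy cycle elimination turns $\X$ into a $\frac1{1+\beta}$-EFkX full allocation $\tilde\X$. If $\X$ is EF1, then so is $\tilde\X$.
\end{lemma}

\begin{proof}
No utility decreases during the procedure. Fix an agent $i$ and a bundle $B$ of $\tilde\X$. If no good was added to $B$, then $B$ is a bundle of $\X$, and the guarantees that $i$ had towards it persist. Otherwise, let $g\in\PP(\X)$ be the last good added to $B$. At that moment $B\setminus\{g\}$ belonged to a source, so $v_i(B\setminus\{g\})\leq v_i(\tilde X_i)$. This is the EF1 condition. Adding $v_i(g)\leq\beta\, v_i(X_i)\leq\beta\, v_i(\tilde X_i)$ gives $v_i(B)\leq(1+\beta)\,v_i(\tilde X_i)$, which implies the $\frac1{1+\beta}$-EFkX condition.
\end{proof}

\section{Approximate EFkX allocations}

\subsection{$\frac{k+1}{k+2}$-EFkX allocations}

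Algorithm~\ref{alg:main} has three parts. Lemma~\ref{lem:complete} covers the third, and we treat the first two in turn.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\SPC}\label{alg:main}
\KwIn{Additive valuations $(v_i)_{i\in N}$ and an integer $k\geq2$.}
\KwOut{A $\frac{k+1}{k+2}$-EFkX allocation.}
$X_i\gets\emptyset$ for every $i\in N$\;
\tcp{Part 1: swap}
\While{some agent envies some set $S\subseteq\PP(\X)$ with $|S|\leq2$}{
  Among all such sets, choose a set $S$ of smallest size, and an agent $i$ who envies it\;
  $X_i\gets S$ \tcp*[r]{her old bundle returns to the pool}
}
$\X^1\gets\X$\;
\tcp{Part 2: pick}
$\X^2\gets$ the result of $k-1$ rounds of Round-Robin, in any order, starting from $\X^1$\;
\tcp{Part 3: complete}
\Return the result of envy cycle elimination, starting from $\X^2$\;
\end{algorithm}

\subsubsection{Swapping for Singletons and Pairs}

The purpose of Part 1 is to secure three properties.

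\begin{tcolorbox}[title=Properties of the Partial Allocation $\X^1$,colback=white]
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every bundle has at most two goods.\label{p:size}
\item If a good $g$ lies in a bundle of two goods, then no agent envies $\{g\}$.\label{p:pair}
\item No agent envies a set of at most two goods from the pool.\label{p:pool}
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:swap}
Part 1 ends after at most $nm^2$ swaps, and $\X^1$ has Properties \ref{p:size}--\ref{p:pool}.
\end{lemma}

\begin{proof}
A swap strictly raises one agent's utility and changes no other, so no agent receives the same set twice. There are at most $m^2$ sets of one or two goods, which gives the bound. Property~\ref{p:size} holds by construction, and Property~\ref{p:pool} is the stopping condition. For Property~\ref{p:pair}, consider the swap that created the two-good bundle containing $g$. Just before it, $g$ was in the pool, and nobody envied $\{g\}$, because a smallest envied set was chosen. No utility has decreased since.
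\end{proof}

\subsubsection{Eliminating the Critical Goods}

\begin{lemma}\label{lem:pick}
Let $k\geq2$, and let $\X^1$ be any partial allocation with Properties \ref{p:size}--\ref{p:pool}. Then $k-1$ rounds of Round-Robin turn $\X^1$ into an EFkX partial allocation $\X^2$ with no $\frac1{k+1}$-critical good.
\end{lemma}

\begin{proof}
Fix an agent $i$.

\emph{EFkX.} By Property~\ref{p:size}, a bundle of $\X^2$ with more than $k$ goods consists of a two-good bundle of $\X^1$ and $k-1$ goods of $\PP(\X^1)$. Deleting any $k$ of these goods leaves a single good $g$. Property~\ref{p:pair} or Property~\ref{p:pool} gives $v_i(g)\leq v_i(X_i^1)\leq v_i(X_i^2)$.

\emph{No critical good.} Let $g\in\PP(\X^2)$. Since $g$ was available throughout Round-Robin, agent $i$ picked $k-1\geq1$ goods $f_1,\dots,f_{k-1}$, each worth at least $v_i(g)$ to her. The goods $f_1$ and $g$ are distinct and lie in $\PP(\X^1)$, so Property~\ref{p:pool} gives $v_i(X^1_i)\geq v_i(f_1)+v_i(g)\geq2v_i(g)$. Therefore
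\[
v_i(X_i^2)=v_i(X_i^1)+\sum_{r=1}^{k-1}v_i(f_r)\geq 2v_i(g)+(k-1)\,v_i(g)=(k+1)\,v_i(g).\qedhere
\]
\end{proof}

\noindent The main theorem follows at once.

\begin{theorem}\label{thm:main}
For every integer $k\geq2$ and any number of agents with nonnegative additive valuations, \SPC{} returns a $\frac{k+1}{k+2}$-EFkX full allocation. It runs in strongly polynomial time, even when $k$ is part of the input.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:swap} and~\ref{lem:pick}, we may apply Lemma~\ref{lem:complete} to $\X^2$ with $\beta=\frac1{k+1}$, and then $\frac1{1+\beta}=\frac{k+1}{k+2}$.

Part 1 makes at most $nm^2$ swaps, each found by testing at most $m^2$ sets for each agent. Part 2 makes at most $m$ picks, and Part 3 makes at most $mn^2$ rotations. The only operations on values are forming and comparing sums of at most $m$ input values.
\end{proof}

\begin{remark}\label{rem:tight}
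The analysis of the algorithm is tight. Take two identical agents, $2k+3$ goods of value $1$, and $k$ goods of value $0$. By Properties~\ref{p:size} and~\ref{p:pool}, each agent holds two goods of value $1$ after Part 1, and hence $k+1$ such goods after Part 2. Part 3 may give the first agent all the worthless goods and then the last valuable one. Once the $k$ worthless goods are deleted, her bundle is worth $k+2$, while the second agent has utility $k+1$.
\end{remark}

\subsection{Allocations that are also EF1}

Theorem~\ref{thm:main} leaves the picking order free. To obtain EF1, we let envious agents pick before those they envy. This device is taken from \citet{BB18}; see also \citet[Proposition 5]{HIV24}.

\begin{theorem}\label{thm:ef1}
For every integer $k\geq2$ and any number of agents with nonnegative additive valuations, a full allocation that is both EF1 and $\frac{k+1}{k+2}$-EFkX can be computed in strongly polynomial time, even when $k$ is part of the input.
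\end{theorem}

\begin{proof}
Apply cycle resolution at the end of Part 1, and now write $\X^1$ for the result. The pool and the collection of bundles are unchanged and no utility decreases, so Properties \ref{p:size}--\ref{p:pool} still hold. As $G(\X^1)$ is acyclic, we can run Part 2 in an order in which $i$ precedes $j$ whenever $i$ envies $X^1_j$. The EFkX guarantee and the running time follow as before. By Lemma~\ref{lem:complete}, it remains to show that $\X^2$ is EF1. Fix distinct agents $i$ and $j$, and let $F_i$ and $F_j$ be the sets of goods that they pick.
\begin{itemize}[leftmargin=*]
\item[-] \emph{Case 1: $i$ precedes $j$.} Each pick of $j$ follows the pick of $i$ in the same round, so $v_i(F_j)\leq v_i(F_i)$. By Properties~\ref{p:size} and~\ref{p:pair}, the set $X_j^1$ with one good deleted (if it has any) is worth at most $v_i(X_i^1)$ to $i$.
\item[-] \emph{Case 2: $j$ precedes $i$.} By the choice of order, $v_i(X^1_j)\leq v_i(X^1_i)$. Each pick of $j$ other than her first follows the pick of $i$ in the previous round. So $F_j$ with the first pick deleted (if there is one) is worth at most $v_i(F_i)$ to $i$.
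\end{itemize}
In both cases, adding the two bounds shows that $X_j^2$, with at most one good deleted, is worth at most $v_i(X_i^2)$ to $i$.
\end{proof}

\section{Future Work}

By Remark~\ref{rem:tight}, a better factor requires a change to the algorithm. Can an equally short argument reach the factor $(\sqrt{4k^2+1}-1)/(2k)$ of \citet{AKMV26}? Can that factor be achieved in polynomial time together with exact EF1? A natural attempt is to allow swaps for sets of three goods. The obstacle is that a bundle may then have $k+2$ goods after the picks, and the two goods left after a deletion may be envied together although neither is envied alone.

\end{document}
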